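# HYPERGRAPH CUTS WITHOUT TERMINALS: A HARDNESS CLASSIFICATION FOR POSITIVE THRESHOLD SPLITTING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Summary

A cardinality-based splitting function charges a penalty $w_i$ when a cut leaves $i$ nodes on the smaller side of a hyperedge. Veldt, Benson, and Kleinberg showed that the minimum $s$-$t$ cut problem is NP-hard whenever some $w_j<w_1$. Here we determine how much of this hardness survives when the terminals are removed. We allow hyperedges of any size, and consider every fixed sequence of positive rational penalties that is constant from some index $\delta$ onward.

For unweighted hypergraphs, the problem is NP-hard if an explicit polynomial, built from Poisson averages of the penalties, is positive somewhere on the nonnegative orthant. Otherwise it has a randomized quasi-polynomial algorithm. With weights written in binary, it is NP-hard if some penalty exceeds $w_\delta$, and solvable in randomized polynomial time otherwise. As an application, we exhibit a parabolic arc of penalties for which the unweighted problem is neither polynomial-time solvable nor NP-hard, assuming the randomized Exponential Time Hypothesis (ETH).

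| $w_1,w_2,w_3,\dots$ | $s$-$t$ cut [10] | Global cut, unweighted | Global cut, weighted |
|---|---|---|---|
| $2,1,2,2,\dots$ | NP-hard | polynomial | polynomial |
| $3,1,2,2,\dots$ | NP-hard | quasi-polynomial | NP-hard |
| $4,1,2,2,\dots$ | NP-hard | quasi-polynomial, and not polynomial under randomized ETH | NP-hard |
| $5,1,2,2,\dots$ | NP-hard | NP-hard | NP-hard |

Table 1: Four penalty sequences. The last two columns are proved here, and the algorithms are randomized.

## Introduction

Veldt, Benson, and Kleinberg [10] proved that a cardinality-based hypergraph $s$-$t$ cut problem reduces to a graph cut exactly when its splitting functions are submodular. They also gave the hardness result above. Adriaens et al. [1] later proved NP-hardness for all non-submodular penalties with $w_1>0$, which completes the classification when there are terminals.

These reductions use $s$ and $t$ to force hyperedges to be cut. Hardness of the *global* problem, in which any nontrivial cut is allowed, is a stronger conclusion, since the global problem reduces to $|V|-1$ instances with terminals. For positive penalties and bounded hyperedge size, no such strengthening is available: the global problem is polynomial by the dichotomy of Fulla, Uppman, and Živný for surjective valued constraint satisfaction [4]. That dichotomy assumes bounded arity, however, while the application in [10] has hyperedges with tens of thousands of nodes.

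We show that large hyperedges can simulate terminals, and we identify the penalties for which they can. The construction samples at geometrically spaced densities, in the spirit of Valiant and Vazirani [9]. It is derandomized by limited independence and inclusion–exclusion, as in [3].

Our matching algorithms use Karger's random contraction [8]. They borrow the size-dependent sampling rule of Chandrasekaran, Xu, and Yu [2], and the separate treatment of large edges from Ghaffari, Karger, and Panigrahi [5]. Another global cut problem, label cut, is known to have intermediate complexity by [5] and the lower bound of Jaffke et al. [7].

## The Global Hypergraph Cut Problem

Fix $\delta\ge2$ and positive rational penalties $w_1,\dots,w_\delta$, scaled to be integers. Set $w_0=0$ and $w_i=w_\delta$ for $i>\delta$. We call these *threshold* penalties. They include the all-or-nothing function and the family $\min\{|A|,|e\setminus A|,\delta\}$ used in [10]. Write
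$$M=w_\delta,\qquad W=\max_i w_i.$$
Hidden constants may depend on the penalties.

For a hypergraph $\mathcal H=(V,E)$, the global cut problem is
$$\min_{\emptyset\ne S\subsetneq V}\ \mathbf{cut}(S),\qquad \mathbf{cut}(S)=\sum_{e\in E}c_e\,w_{\min\{|e\cap S|,\,|e\setminus S|\}}.$$
In the *unweighted* problem all $c_e=1$. In the *weighted* problem they are positive integers written in binary. Let $N$ be the input length.

For $\alpha\in\mathbb Z_{\ge0}^{\delta-1}$, put $\|\alpha\|=\sum_i i\alpha_i$, and define
$$P(\lambda_1,\dots,\lambda_{\delta-1})=\sum_{\|\alpha\|<\delta}(w_{\|\alpha\|}-M)\prod_{i<\delta}\frac{\lambda_i^{\alpha_i}}{\alpha_i!}.$$
If $X=\sum_{i=1}^{\delta}iX_i$, where the $X_i$ are independent Poisson variables with means $\lambda_i$, then
$$\mathbb E\,w_X-M=e^{-(\lambda_1+\dots+\lambda_\delta)}P(\lambda_1,\dots,\lambda_{\delta-1}).\tag{1}$$
Thus $P$ is positive somewhere exactly when some Poisson-distributed split costs more, on average, than a balanced split.

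**Theorem 1.** *Fix positive threshold penalties.*

*(a) If $P(\lambda)>0$ for some $\lambda\ge0$, the unweighted global cut problem is NP-hard. This holds even for uniform hypergraphs without repeated hyperedges, where the hyperedge size is part of the input.*

*(b) Otherwise, the unweighted problem has a randomized algorithm with running time $N^{O(\log^{2\delta}N)}$.*

The condition in (a) is therefore necessary and sufficient for NP-hardness, unless every problem in NP has a randomized quasi-polynomial algorithm.

**Theorem 2.** *Fix positive threshold penalties.*

*(a) If $W>M$, the weighted global cut problem is NP-hard.*

*(b) If $W=M$, it has a randomized polynomial-time algorithm.*

For $\delta=2$ we have $P=-w_2+(w_1-w_2)\lambda_1$. Both problems are then NP-hard when $w_2<w_1$, and solvable in randomized polynomial time when $w_2\ge w_1$. The second range includes $w_2>2w_1$, where the $s$-$t$ problem is NP-hard [1].

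## Hardness Results

A *pattern* on a set $U$ is a vector $a\in\{0,\dots,\delta\}^U$. Write $a(T)=\sum_{u\in T}a_u$. Given a list of patterns with positive integer weights $c_a$, the *pattern problem* is to minimize $\sum_a c_aw_{a(T)}$ over nonempty $T\subseteq U$. We first turn patterns into hyperedges, using blocks of inseparable nodes as in [1].

**Lemma 3.** *The pattern problem reduces in polynomial time to global cut in a uniform hypergraph without repeated hyperedges. If the pattern weights are written in unary, the hypergraph can be unweighted.*

*Proof.* Discard zero patterns, and replace unary weights by repetitions. Let $m\ge1$ be the length of the list. Put $r=\delta(|U|+1)$ and $B=r^2(Wm+1)+1$. Create disjoint blocks $V_0$ and $V_u$ for $u\in U$, each with $B$ nodes.

For each pattern $a$, form a hyperedge with $a_u$ nodes from each $V_u$ and $r-a(U)\ge\delta$ nodes from $V_0$. Use disjoint parts of $V_0$ for different list entries. For each pair of nodes in a common block, also choose an $r$-subset of that block containing the pair. Add these subsets without repetition.

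A cut that splits a block separates at least $B-1$ pairs, so it cuts at least $(B-1)/r^2>Wm$ hyperedges. A union of blocks costs at most $Wm$. Hence an optimal cut is, up to complementation, $\bigcup_{u\in T}V_u$ for some nonempty $T\subseteq U$. The hyperedge for $a$ has at least $\delta$ nodes outside this set, so it costs $w_{a(T)}$.

For binary weights, give each pattern hyperedge weight $c_a$, and each hyperedge inside a block weight $\sum_ac_a$. ∎

Call a weighted list of patterns on $[n]$ *forcing* if
$$\sum_ac_a\,(w_{a(T)}-M)>0\qquad\text{for every nonempty }T\subseteq[n].\tag{2}$$

**Lemma 4.** *Given a forcing list on $[n]$, vertex cover on $n$ vertices reduces in polynomial time to the pattern problem. The total weight grows by a factor polynomial in $n$.*

*Proof.* By (2), some $j$ has $w_j>M$. Given a graph on $[n]$, set $U=[n]\cup\{s\}$. Use the following patterns, with unspecified entries zero:

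1. For each vertex $v$, the pattern $a_v=\delta$, with weight $1$.
2. For each edge $uv$, the pattern $a_u=a_v=\delta$, $a_s=j$, with weight $M+1$.
3. Each forcing pattern, extended by $a_s=\delta$, with its weight multiplied by $L$.

Here $L$ is one more than $W$ times the total weight of the first two types.

If $s\in T$, every pattern of the third type has penalty $M$. If $s\notin T$, these patterns cost at least $L$ more in total, by (2) and integrality. So every optimal $T$ contains $s$. Up to a constant, the cost of such a set is
$$M\,|T\setminus\{s\}|+(M+1)(w_j-M)\cdot\#\{\text{edges disjoint from }T\}.$$
Adding an endpoint of an uncovered edge lowers this cost. The optimal sets $T\setminus\{s\}$ are therefore the minimum vertex covers. ∎

*Proof of Theorem 2(a).* Choose $j$ with $w_j>M$. For $i\in[n]$, take the pattern $(\delta,\dots,\delta,j,0,\dots,0)$ with $j$ in position $i$, and give it weight $(M+1)^i$. If $\ell=\min T$, the sum in (2) is at least
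$$(M+1)^\ell-M\sum_{i=1}^{\ell-1}(M+1)^i=M+1.$$
Apply Lemmas 4 and 3. ∎

This list has exponential weights. Theorem 1(a) follows in the same way from the next lemma.

**Lemma 5.** *If $P(\lambda)>0$ for some $\lambda\ge0$, a forcing list on $[n]$ of polynomial total weight can be constructed in deterministic polynomial time.*

*Proof.* Choose $\eta>0$ and an open interval $I\ni1$ such that $P(x\lambda)\ge\eta$ for $x\in I$. On $(0,\infty)$, the function $\psi(x)=xe^{-x}$ increases up to $x=1$ and then decreases. Let $\tau<\psi(1)$ be its supremum outside $I$. Fix a rational $\beta>1$ with $[1,\beta]\subset I$ and $\psi(\beta)>\tau$.

*Step 1: independent entries.* Let $k\ge\sum_{i<\delta}\lambda_i$ be a positive integer, to be fixed shortly, and put $\lambda_\delta=k-\sum_{i<\delta}\lambda_i$. Let $X(p)$ be the variable in (1) with means $p\lambda_1,\dots,p\lambda_\delta$.

For each level $\ell=0,\dots,\lceil\log_\beta n\rceil$, put $p_\ell=\beta^{-\ell}$. Let $a^\ell$ be a random pattern whose entries are independent copies of $\min\{X(p_\ell),\delta\}$. Give this level weight $p_\ell^k$.

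Fix $T$ of size $t\ge1$ and write $x_\ell=tp_\ell$. A sum of $t$ independent copies of $X(p)$ is distributed as $X(tp)$, and truncating entries at $\delta$ changes no penalty. By (1),
$$t^k\sum_\ell p_\ell^k\,\bigl(\mathbb E\,w_{a^\ell(T)}-M\bigr)=\sum_\ell\psi(x_\ell)^kP(x_\ell\lambda).\tag{3}$$

Some $x_\ell$ lies in $[1,\beta]$, and its term is at least $\eta\psi(\beta)^k$. All terms with $x_\ell\in I$ are positive. We have $\psi(x)|P(x\lambda)|=O(\min\{x,1/x\})$, and the $x_\ell$ form a geometric progression. So the remaining terms have total absolute value at most $C_0\tau^{k-1}$, with $C_0$ independent of $k,t,n$. Fix $k$ large enough that
$$\sigma=\eta\psi(\beta)^k-C_0\tau^{k-1}>0.$$
Then (3) is at least $\sigma$ for every nonempty $T$.

*Step 2: limited independence.* Keep the marginals, but let the entries of each pattern be only $d$-wise independent, where $d\ge2k+2+\delta$. An error in the expectation at level $\ell$ is multiplied by $x_\ell^k$ on the left of (3).

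At one level, let $Y$ count the nonzero entries in $T$. Its mean $\mu=t(1-e^{-kp_\ell})$ lies in $[x_\ell/2,\,kx_\ell]$. The penalty equals $M$ unless $Y<\delta$.

Suppose $\mu\ge2\delta$. The moment $\mathbb E(Y-\mu)^{2k+2}$ is the same as for a binomial variable, so it is $O(\mu^{k+1})$. Markov's inequality gives $\Pr[Y<\delta]=O(x_\ell^{-k-1})$, uniformly in $d$ and also under full independence. Hence there is a constant $A$, independent of $d$, such that the levels with $x_\ell>A$ change (3) by at most $\sigma/4$ in total.

For $x_\ell\le A$, expand $\mathbb E\,w_{a^\ell(T)}-M$ according to the set $J\subseteq T$ of nonzero entries, where $|J|<\delta$, and their values. Conditional on prescribed nonzero values on $J$, the other entries are $(d-\delta)$-wise independent with unchanged marginals. The Bonferroni inequalities determine the probability that those in $T$ all vanish to within $\mu^{d-\delta}/(d-\delta)!$. The probabilities of the conditioning events sum to at most $\sum_{j<\delta}\mu^j/j!\le e^\mu$. The error at this level is thus at most
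$$We^{kA}\,\frac{(kA)^{d-\delta}}{(d-\delta)!}.$$
Since $\sum_{x_\ell\le A}x_\ell^k$ is bounded, a large constant $d$ makes these levels change (3) by at most $\sigma/4$ as well.

*Step 3: an explicit list.* Take a prime $q=\Theta(n^{k+1})$, with a large implied constant. At level $\ell$, choose a map $\pi_\ell:\mathbb F_q\to\{0,\dots,\delta\}$ that sends the uniform distribution to within total variation distance $O(1/q)$ of the required marginal. List the pattern $(\pi_\ell(h(u)))_{u\in[n]}$ for each of the $q^d$ polynomials $h$ of degree less than $d$.

A uniformly random listed pattern has $d$-wise independent entries. Altering each entry independently, with probability $O(1/q)$, makes the marginals exact and preserves $d$-wise independence. Rounding therefore changes (3) by $O(n^{k+1}/q)\le\sigma/4$, and (3) remains positive.

Give every pattern at level $\ell$ weight $\beta^{-k\ell}$, and clear denominators. There are $O(\log n)$ levels, so the resulting integer weights are polynomially bounded. ∎

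## Matching Algorithms

Both algorithms maintain a partition of $V$ into $n$ *groups*, starting from singletons. In each round they evaluate every nontrivial cut that is a union of at most $K$ groups, and then randomly merge at least two groups. A run ends when no merge is available and returns the best cut seen.

For the analysis, fix an optimal cut $S$. A partition is *compatible* if $S$ is a union of groups. It is *solved* if some union of at most $K$ groups is an optimal cut. In a compatible unsolved partition, each side of $S$ has more than $K$ groups.

Given a parameter $C$, the *gain* of a merge that leaves $n'$ groups is $((n-1)/(n'-1))^C$ if the new partition is compatible, and $0$ otherwise.

**Lemma 6.** *If the expected gain is at least $1$ at every compatible unsolved partition, a run finds an optimal cut with probability at least $|V|^{-C}$.*

*Proof.* We show by induction that the success probability from a compatible partition is at least $(n-1)^{-C}$. This is clear for solved partitions, which include the case $n=2$. Otherwise, by induction, it is at least $(n-1)^{-C}$ times the expected gain. ∎

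Repeating the run gives a bounded-error algorithm with running time $N^{O(K+C)}$.

Let $n_e$ be the number of groups that $e$ meets. We ignore hyperedges with $n_e\le1$, since no union of groups cuts them. Put $x_e=(n_e-1)/(n-1)$, so that
$$n_e/n\le2x_e,\qquad 1-n_e/n\ge(1-x_e)/2.\tag{4}$$
Call $e$ *heavy* if it has at least $\delta$ nodes on each side of $S$, and *light* if it is cut by $S$ but is not heavy.

*Proof of Theorem 2(b).* Set $\theta=1/(4M)$ and $K=33M\delta$. Choose $e$ with probability proportional to $c_e(1-x_e)$. Leave out a uniformly random set of $\lfloor(n_e-1)(1-x_e)/2\rfloor$ of the groups it meets, and merge the others.

Consider a compatible unsolved partition. A hyperedge that is not heavy meets fewer than $\delta$ groups on one side of $S$, so $n-n_e\ge8\delta/\theta$. Some hyperedge has $x_e<1$: otherwise all would be heavy, and a single group would be optimal because $W=M$. The merge is therefore well defined.

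Each group costs at least $\mathbf{cut}(S)$, and at most $M$ times the weight of the hyperedges meeting it. Averaging over groups gives
$$M\sum_{\text{heavy}}c_e+\sum_{\text{light}}c_e\le M\sum_ec_e\,\frac{n_e}{n}.$$
By (4) and $M\ge1$,
$$\sum_{\text{uncut}}4Mx_ec_e+\sum_{\text{light}}(4Mx_e-2)c_e-\sum_{\text{heavy}}(1-x_e)c_e\ge0.\tag{5}$$

Let $g_e$ be the expected gain when $e$ is chosen. We need $\sum_ec_e(1-x_e)(g_e-1)\ge0$. It suffices to show that $(1-x_e)(g_e-1)$ is at least the coefficient of $c_e$ in (5). Writing $x=x_e$, the merge satisfies
$$\frac{n'-1}{n-1}\le1-\frac{x(1+x)}2=(1-x)(1+x/2)\le\sqrt{1-x}.$$

- If $e$ is heavy, or light with $x<\theta$, the required bound follows from $g_e\ge0$.
- If $e$ is uncut, then $g_e\ge(1-x)^{-C/2}$. Bernoulli's inequality gives $(1-x)(g_e-1)\ge Cx/2$, which suffices for $C\ge8M$.
- If $e$ is light and $x\ge\theta$, then $(n_e-1)(1-x)=x(n-n_e)\ge8\delta$. The minority nodes of $e$ lie in fewer than $\delta$ groups. All of these are left out with probability at least
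$$\left(\frac{(n_e-1)(1-x)/2-\delta}{n_e}\right)^{\delta}\ge\left(\frac{1-x}{8}\right)^{\delta}.$$
Hence $(1-x)(g_e-1)\ge8^{-\delta}(1-\theta)^{\delta+1-C/2}-1\ge4M$ for a large constant $C$.

Lemma 6 applies with $K$ and $C$ constant. ∎

When $W>M$, a single group can cost more on a hyperedge than a heavy split does. We instead compare $S$ with a random union of about $\log N$ groups.

*Proof of Theorem 1(b).* Assume $P\le0$ on the nonnegative orthant. With $m=|E|\ge1$ and a large constant $C_1$, set
$$\rho=\lceil\log_2(4(Wm+1))\rceil,\qquad\theta=\frac1{4W(\rho+\delta)},\qquad K=C_1(\rho+\delta)^{2\delta}.$$
Call $e$ *large* if $x_e\ge\theta$, and *small* otherwise. We claim that every compatible unsolved partition satisfies
$$\mathbf{cut}(S)<M\cdot\#\{\text{large }e\}+\frac1{2\theta}\sum_{\text{small}}x_e.\tag{6}$$

To prove this, choose $u$ uniformly from $\{\rho+1,\dots,\rho+\delta\}$ and put $y=u/n$. Form $R$ by including each group independently with probability $y/(1+y)$.

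Fix $e$. For $1\le i<\delta$, let $b_i$ count the groups containing exactly $i$ nodes of $e$. Then
$$\mathbb E[w_{|R\cap e|}\mid u]-M=(1+y)^{-n_e}\sum_{\|\alpha\|<\delta}(w_{\|\alpha\|}-M)\prod_i\binom{b_i}{\alpha_i}y^{\alpha_i}.$$
We have $\binom bjy^j=\frac1{j!}\prod_{i=0}^{j-1}(by-iy)$ and $b_iy\le u$. So the sum equals $-h(u)+O(\rho^\delta/n)$, where
$$h(u)=-P(ub_1/n,\dots,ub_{\delta-1}/n).$$

The polynomial $h$ has degree less than $\delta$, is nonnegative for $u\ge0$, and has $h(0)=M$. Lagrange interpolation at the $\delta$ possible values of $u$ gives $\sum_uh(u)\ge(\rho+\delta)^{1-\delta}$. The factors $(1+u/n)^{-n_e}$ are within a ratio $e^\delta$ of one another. Since $n>K$, the terms $-h(u)$ outweigh the errors when $C_1$ is large. Thus
$$\mathbb E\,w_{|R\cap e|}\le M.$$

Now let
$$F=\sum_{\text{large}}w_{|R\cap e|}+W\cdot\#\{\text{small }e:R\cap e\ne\emptyset\}.$$
The set $R$ meets $e$ with probability at most $(\rho+\delta)n_e/n\le2(\rho+\delta)x_e$. So $\mathbb EF$ is at most the right side of (6).

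The set $R$ is empty with probability at most $2^{-\rho}$, because $(1+u/n)^{-n}\le2^{-u}$. By a Chernoff bound, it has more than $6(\rho+\delta)$ groups with probability at most $2^{-\rho}$. Suppose neither happens. Every large hyperedge meets at least $\theta K\ge7(\rho+\delta)$ groups, so it has at least $\delta$ nodes outside $R$. Hence $F\ge\mathbf{cut}(R)$. Also $\mathbf{cut}(R)\ge\mathbf{cut}(S)+1$, because the partition is unsolved. Since $F\ge0$ and $\mathbf{cut}(S)\le Wm$,
$$\mathbb EF\ge(1-2^{1-\rho})(\mathbf{cut}(S)+1)>\mathbf{cut}(S).$$
This proves (6).

The merge rule is as follows, with all choices uniform.

- With probability $1/n$, choose a large hyperedge, leave out $\delta-1$ of its groups, and merge the rest.
- Otherwise, choose a small hyperedge and merge all its groups.

If there is no hyperedge of the required kind, merge any two groups. Take $C=1+(2/\theta)\ln(m|V|^\delta)$.

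Suppose some large hyperedge is not heavy. With probability at least $1/(mn^\delta)$, we choose it and leave out all its minority groups. This compatible merge reduces $n$ by $n_e-\delta\ge\theta(n-1)/2$. Its gain is at least $e^{C\theta/2}\ge mn^\delta$, so the expected gain is at least $1$.

Suppose instead that every large hyperedge is heavy, and let $D$ count the small hyperedges cut by $S$. Then (6) gives $D<D/2+\frac1{2\theta}\sum_{\text{uncut}}x_e$, so
$$\sum_{\text{uncut}}x_e>\theta D.$$
In particular, small hyperedges exist. Because $x_e\ge1/n$, each uncut hyperedge satisfies $(1-1/n)(1-x_e)^{-C}\ge1+(C-1)x_e$. Since $C-1\ge1/\theta$, the expected gain is at least
$$\frac{\sum_{\text{uncut}}\bigl(1+(C-1)x_e\bigr)}{\#\{\text{uncut }e\}+D}\ge1.$$
Lemma 6 applies with $K+C=O(\log^{2\delta}N)$. ∎

## Application to Three Penalties

For $\delta=3$,
$$P=-w_3+(w_1-w_3)\lambda_1+(w_2-w_3)(\lambda_1^2/2+\lambda_2).$$
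Theorem 1 gives NP-hardness when $w_2>w_3$. When $w_2\le w_3$, it gives NP-hardness if
$$w_1>w_3+\sqrt{2w_3(w_3-w_2)},$$
and a quasi-polynomial algorithm otherwise.

On the curved boundary, we show that this algorithm cannot be made polynomial. We assume randomized ETH in its sparsified form [6]: no bounded-error algorithm decides 3SAT with $m$ clauses in time $2^{o(m)}$.

**Theorem 7.** *Let $\delta=3$, $w_2<w_3$, and $w_1=w_3+\sqrt{2w_3(w_3-w_2)}$, as holds for $(4,1,2)$. Under randomized ETH, no randomized algorithm finds a minimum unweighted global cut in time $N^{o(\log N)}$, and the problem is not NP-hard.*

*Proof.* The second claim follows from Theorem 1(b), since NP-hardness would give a randomized quasi-polynomial algorithm for 3SAT.

For the first claim, split a formula with $m$ clauses into $k=\lceil\sqrt m\rceil$ batches of at most $k$ clauses. Form a graph $G$ whose vertices are the satisfying assignments of each batch, joining consistent assignments from different batches. We may assume that every batch is satisfiable. Then $G$ has between $k$ and $2^{O(k)}$ vertices, and it has a $k$-clique exactly when the formula is satisfiable. It suffices to give a randomized reduction to unweighted global cut that runs in time $2^{O(k)}$.

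*Step 1: penalizing small sets.* Put $\kappa=(w_1-M)/(M-w_2)$ and $Z=2k$. We may assume $k\ge\kappa$. Draw $z\in(0,Z]$ with density proportional to $ze^{-2z}$. Then draw a pattern with independent entries, each equal to

- $0$ with probability $p_0=z^2/(2Z^2)$,
- $1$ with probability $p_1=\kappa p_0/z$,
- $3$ otherwise.

Note that $p_0+p_1\le3/4$. Let $\Phi(t)=\mathbb E\,w_{a(T)}-M$ for $|T|=t$. The penalty is $M$ whenever $T$ contains an entry $3$, so $|\Phi(t)|\le W(3/4)^t$.

The hypothesis gives $(w_1-M)\kappa=(M-w_2)\kappa^2=2M$. Therefore
$$\mathbb E[w_{a(T)}\mid z]-M=Mp_0^t\left(-1+\frac{2t}z-\frac{t(t-1)}{z^2}\right)=\frac{Mp_0^t}{z^2}\bigl(t-(z-t)^2\bigr).$$
With $I_0=\int_0^Zze^{-2z}\,dz\le1/4$, this gives
$$\Phi(t)=\frac{M}{I_0(2Z^2)^t}\int_0^Zz^{2t-1}e^{-2z}\bigl(t-(z-t)^2\bigr)\,dz.$$

For $1\le t\le k$, the integrand is nonpositive beyond $Z$, so extending the integral to infinity only lowers it. The Gamma density proportional to $z^{2t-1}e^{-2z}$ has mean $t$ and variance $t/2$. The extended integral is therefore $(2t)!/4^{t+1}$. Using $v^j/j!\le e^v$, we obtain
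$$\Phi(t)\ge\frac{(2t)!}{(8Z^2)^t}\ge e^{-3Z}\ge\varepsilon:=2^{-9k}\qquad(1\le t\le k).$$

*Step 2: selecting one size.* Choose an integer $L=O(k)$ with $L>k$ and $W(3/4)^L\le\varepsilon/8$. Put $\gamma_0=\varepsilon/(8L)$. For $\gamma\in[\gamma_0,2\gamma_0]$, the quantity $\Phi(t)+\gamma t$ is at most $3\varepsilon/8$ at $t=L$. It is at least $\varepsilon/2$ when $1\le t\le k$ or $t>5L$. Its minimizers over positive integers thus lie in $(k,5L]$.

Let $\gamma$ range over a grid in $[\gamma_0,2\gamma_0]$ with spacing $\Delta=\gamma_0/(20L)$. The least minimizer is nonincreasing in $\gamma$, so three consecutive grid points share it. At the middle point, this minimizer beats every other size by at least $\Delta$.

Numerical integration gives $\Phi(1),\dots,\Phi(5L)$ to within $\Delta/8$ in time $2^{O(k)}$. We can therefore find a grid point $\gamma$ and a size $t^*\in(k,5L]$ with a gap of at least $\Delta/2$.

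*Step 3: encoding the clique.* Add $t^*-k$ universal vertices to $G$. The new graph has $n=2^{O(k)}$ vertices, and we seek a $t^*$-clique. Put $\xi=\Delta/(8n^2)$, and use three families of patterns on these vertices.

1. Sample $\Theta(n/\xi^2)$ patterns from Step 1, with equal weights summing to $1$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ their cost is within $\xi/4$ of $M+\Phi(|T|)$ for every nonempty $T$. Sampling to sufficient precision takes time $2^{O(k)}$.
2. For each vertex $u$, take the pattern $a_u=3$ with weight $\gamma/M$. These cost $\gamma|T|$.
3. For each edge $uv$, take the pattern $a_u=a_v=3$. For each vertex $u$, take $n-\deg(u)$ copies of $a_u=3$. Give each weight $\xi/M$. These cost $\xi(n|T|-e(T))\in[0,\Delta/8]$, where $e(T)$ counts the edges inside $T$.

When the sampling succeeds, the gap from Step 2 forces every optimal $T$ to have size $t^*$. Among sets of that size, one extra edge saves $\xi$, while the sampling errors differ by at most $\xi/2$. So every optimal $T$ is a $t^*$-clique if one exists.

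The weights have a common denominator $2^{O(k)}$. Clearing it and applying Lemma 3 gives an unweighted instance with $N=2^{O(k)}$. An $N^{o(\log N)}$ algorithm would then decide the formula in time $2^{o(k^2)}=2^{o(m)}$. ∎

We leave open whether the unweighted problem is polynomial for penalties such as $(3,1,2)$, which lie strictly between this parabola and the region of Theorem 2(b).
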